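# Doubly robust small area prediction of causal effects with doubly exponentially small excess error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy evaluation often calls for the effect of a treatment in each of many areas, with only a few respondents per area. Ranjbar, Salvati and Pacini state that their weighting estimator of these effects is doubly robust and consistent. We show that this statement fails, and that with a fixed number $n$ of respondents no estimator is consistent in general. The appropriate target is the best predictor under the true, unknown law. For additive area effects we construct a doubly robust predictor that converges almost surely as the number of areas grows, and we bound its mean squared error (MSE) in excess of the best predictor. If the effects are bounded by $a$ and the errors have a normal component of variance $\sigma^2$, with the control outcomes otherwise arbitrary, the minimax excess is
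$$\Big\{(1+o(1))\,\frac{e\,n\,a^2}{16\,\sigma^2\,2^n}\Big\}^{2^n},$$
and the predictor attains it. For densities with $s$ derivatives the minimax excess is $2^{-sn}$, up to a power of $n$.

*Keywords:* best prediction, empirical Bayes, inverse propensity weighting, model misspecification, partial identification.

## 1 Introduction

A programme that helps on average may be useless in some regions, so those who run it need local estimates of its effect. Surveys are rarely designed for this purpose. A typical area has a handful of respondents, and estimates must draw on other areas through a model. It is then natural to ask how much is lost when that model is wrong.

Ranjbar, Salvati and Pacini (2020), RSP below, brought small area predictors into causal inference. They impute the outcomes of non-sampled units and apply inverse propensity weighting (IPW) to the completed population. Theorem 1 of their arXiv version states that the estimator converges almost surely to the area effect, as the area population grows, if either the propensity model or the prediction model is correct. Proposition 1 below shows that this conclusion needs to be replaced.

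Later work has not provided a replacement that allows both random area effects and a wrong prediction model. Reluga et al. (2025) combine imputation with augmented weighting. Ito and Sugasawa (2026) prove double robustness and efficiency, assuming that outcomes and treatment are independent of the area given the covariates. Li, Zhang and Jiang (2026) keep the area sample sizes bounded and prove that the empirical best predictor has asymptotically minimal MSE, assuming that a Gaussian linear mixed model is correct.

The closest model-free results concern means. Johns (1957) and Ignatiadis et al. (2023) use $n$ conditionally independent replicates to match the best predictor based on $n-1$ of them. In the normal example of the latter paper, the gap from the full best predictor has order $n^{-4}$. For binomial data, Li and Yang (2026) show that the best predictor is identified up to an exponentially small regret.

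In this paper we keep the additive effect model on which both estimators of RSP are built. We drop linearity, normality of the area effects, independence within areas, and all moment conditions on the control outcomes. Under a tail condition on the effects and a smoothness condition on the outcomes, we prove an almost sure, doubly robust limit theorem. The limit is exponentially close in $n$ to the best predictor, and doubly exponentially close when the errors have a normal component. Matching lower bounds show that these rates cannot be improved. To our knowledge these results are new.

The argument starts from the fact that $n$ respondents have $2^n$ possible treatment patterns. Each pattern reveals one linear projection of the joint law of the control outcomes and the effect. The best predictor depends on a derivative of the characteristic function of that law, and the projections supply $2^n$ nodes for numerical differentiation.

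Several ingredients are classical. Recovery of a law from finitely many projections goes back to Rényi (1952) and Heppes (1956), with quantitative versions by Logan (1975) and Khalfin and Klebanov (1994). Measures with vanishing projections are standard in that literature; see also Lorentz (1949). Beran, Feuerverger and Hall (1996) use projections in random coefficient regression. We also use augmented weighting (Robins, Rotnitzky and Zhao, 1994), the idea of computing a Bayes rule from observable laws (Robbins, 1956), and Hermite expansions of normal mixtures as in Wu and Yang (2020).

Section 2 gives the setting. Section 3 presents the predictor and its double robustness. Section 4 determines the minimax MSE, and Section 5 discusses limitations. The theorems are proved in the Supplementary Material.

## 2 Notation and assumptions

There are $m$ independent and identically distributed areas, each with $n\ge1$ respondents. Areas with different sample sizes can be handled in separate groups. Put $K=2^n$. For the respondents of area $j$, the vector $\mathbf W_j\in\{0,1\}^n$ holds the treatments, $\mathbf Y^0_j\in\mathbb R^n$ the potential outcomes under control, and $\mathbf Y_j$ the observed outcomes.

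The observed variable $V_j$, with values in a standard Borel space, holds the respondents' covariates and any census information on the $N_j$ units of the area. We omit $j$ for a generic area. We write $\mathcal Ff(\mathbf t)=\int e^{\mathrm i\mathbf t^T\mathbf y}f(\mathbf y)\,d\mathbf y$, use $\|\cdot\|$ for the $L^1$ or total variation norm, and let $\varphi_\sigma$ be the $\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$ density.

**Assumption 1.** *Stable unit treatment value and additive area effects*

We have $\mathbf Y_j=\mathbf Y_j^0+\tau_j\mathbf W_j$. This is the model of Section 3.1 of RSP. When additivity holds for all units, $\tau_j$ is the population average treatment effect of area $j$, whatever $N_j$ is.

**Assumption 2.** *Unconfoundedness*

We have $\mathbf W\perp(\mathbf Y^0,\tau)\mid V$. This is the usual condition, imposed jointly on the respondents of an area. It allows an area-specific propensity function that is related to the area effects, provided this function is part of $V$, as it is in the limit of an infinite census.

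**Assumption 3.** *Overlap*

For some $\zeta>0$ and every $\mathbf v\in\{0,1\}^n$, we have $p_{\mathbf v}(V)=\Pr(\mathbf W=\mathbf v\mid V)\ge\zeta^n$. Independent assignment with propensity scores in $[\zeta,1-\zeta]$ is sufficient.

The analyst supplies two working models, which we treat as fixed functions. The *propensity model* gives probabilities $q_{\mathbf v}(V)\ge\zeta^n$, and is correct if $q_{\mathbf v}=p_{\mathbf v}$. The *prediction model* gives characteristic functions $\chi_{\mathbf v}(\mathbf t\mid V)$, and is correct if they are those of $\mathbf Y$ given $V$ and $\mathbf W=\mathbf v$.

The analyst also chooses a summary $S=S(V)$, again in a standard Borel space, on which to condition. The best predictor is
$$\tau_j^B=E(\tau_j\mid S_j,\mathbf W_j,\mathbf Y_j),$$
computed under the true law. When $S=V$, no function of the data from all the areas has smaller MSE.

## 3 Small area predictors for causal inference

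The estimator of RSP is
$$\frac{\sum_{i=1}^{N_j}w_{ij}y^*_{ij}/\hat e_{ij}}{\sum_{i=1}^{N_j}w_{ij}/\hat e_{ij}}-\frac{\sum_{i=1}^{N_j}(1-w_{ij})y^*_{ij}/(1-\hat e_{ij})}{\sum_{i=1}^{N_j}(1-w_{ij})/(1-\hat e_{ij})}.\tag{1}$$
Here $\hat e_{ij}$ is a fitted propensity score, and $y^*_{ij}$ is the observed outcome for a respondent and a prediction $\hat y_{ij}$ otherwise. Their theorem assumes strong ignorability, bounded weights with divergent sums, and finite variances.

**Proposition 1.** *Let $N_j\to\infty$ with $n$ fixed. Under those hypotheses, (1) can converge to a wrong limit when the propensity model is correct, and also when the prediction model is correct. In the Gaussian nested error model with $\operatorname{var}(\tau_j)=\sigma_\gamma^2>0$ and error variance $\sigma^2>0$, no estimator of $\tau_j$ is consistent, even if $m\to\infty$.*

*Proof.* First let $Y^0=0$, $Y^1=1$ and $\hat y=0$, with true and fitted propensity $1/2$. Then (1) tends to $0$, while the effect is $1$.

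Next let $Y^0=Y^1=\hat y=X\sim\text{Bernoulli}(1/2)$, with true propensity $(1+2X)/4$ and $\hat e=1/2$. Then (1) tends to $3/4-1/4$, while the effect is $0$.

For the last claim, condition on all the data and on the area intercept. Then $\tau_j$ is normal with variance at least $(\sigma_\gamma^{-2}+n\sigma^{-2})^{-1}$. ∎

We therefore aim at $\tau_j^B$. Fix an area $j$ and write $\mathbf w=\mathbf W_j$. The predictor is built in three steps. Ratios with a zero denominator are set to zero.

**Weighting.** Take nested partitions $\mathcal P_1,\mathcal P_2,\dots$ of the space of $S$ that generate its Borel sets, where $\mathcal P_r$ has at most $r$ cells. Let $I_j$ be the set of areas in the same cell of $\mathcal P_{\lceil\log m\rceil}$ as area $j$. With $d_{k\mathbf v}=1\{\mathbf W_k=\mathbf v\}\,q_{\mathbf w}(V_k)/q_{\mathbf v}(V_k)$, define
$$\hat\psi_{\mathbf v}(\mathbf t)=\frac{\sum_{k\in I_j}d_{k\mathbf w}\,\chi_{\mathbf v}(\mathbf t\mid V_k)}{\sum_{k\in I_j}d_{k\mathbf w}}+\frac{\sum_{k\in I_j}d_{k\mathbf v}\{e^{\mathrm i\mathbf t^T\mathbf Y_k}-\chi_{\mathbf v}(\mathbf t\mid V_k)\}}{\sum_{k\in I_j}d_{k\mathbf v}}.\tag{2}$$
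This estimates the characteristic function of the outcomes that areas like $j$ would have under pattern $\mathbf v$.

**Combining the patterns.** Fix $a>0$. Let $T$ be the monic Chebyshev polynomial of degree $K$ on $[-a,a]$, so that $T(a\cos\alpha)=2(a/2)^K\cos K\alpha$. Put
$$\theta_K=T/K!,\qquad \theta_{K+l}(x)=\int_0^x\theta_{K+l-1}\quad(l\ge1).$$
The roots of $T$ lie in $[-a,a]$ and come in opposite pairs. Hence, with $\bar x=\max(a,|x|)$,
$$|\theta_{K+l}(x)|\le \bar x^{K+l}/(K!\,l!).\tag{3}$$

Let $h_l$ be the sum of all $\binom{K+l-1}{l}$ monomials of degree $l$ in $K$ variables. For $\boldsymbol\xi\in\mathbb C^n$ define
$$P_l(\boldsymbol\xi)=h_l\big((\mathbf v-\mathbf w)^T\boldsymbol\xi:\mathbf v\in\{0,1\}^n\big)\prod_{\mathbf v\ne\mathbf w}(\mathbf w-\mathbf v)^T\boldsymbol\xi .$$
This is a real homogeneous polynomial of degree $K-1+l$.

**Proposition 2.** *If the $K$ numbers $\mathbf t^T\mathbf v$ are distinct, which is true for almost every $\mathbf t$, there are unique coefficients $c_{\mathbf v}(\mathbf t)$ such that, for all real $x$,*
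$$\sum_{\mathbf v}c_{\mathbf v}(\mathbf t)\,e^{\mathrm ix\mathbf t^T(\mathbf v-\mathbf w)}=x-\sum_{l\ge0}\theta_{K+l}(x)P_l(\mathrm i\mathbf t).\tag{4}$$

*Proof.* Put $z_{\mathbf v}=\mathrm i\mathbf t^T(\mathbf v-\mathbf w)$ and $\mathcal D=\prod_{\mathbf v}(d/dx-z_{\mathbf v})$. Extend the sequence $\theta_k$ downwards by $\theta_{k-1}=\theta_k'$, so that $\theta_0=1$. By (3), the series can be differentiated term by term.

The elementary symmetric polynomials $e_k$ satisfy $\sum_{k+l=r}(-1)^ke_kh_l=0$ for $r\ge1$. Therefore
$$\mathcal D\sum_lh_l(z)\theta_{K+l}=\sum_{k,l}(-1)^ke_k(z)h_l(z)\theta_{k+l}=1.$$
Since $z_{\mathbf w}=0$, we also have $\mathcal Dx=\prod_{\mathbf v\ne\mathbf w}(-z_{\mathbf v})$. So $\mathcal D$ annihilates the right side of (4). The functions $e^{z_{\mathbf v}x}$ are a basis of the kernel of $\mathcal D$. ∎

The coefficients solve the Vandermonde system obtained by differentiating (4) at $x=0$. For a constant $L$, let $\hat\Psi(\mathbf t)$ be the projection of $\sum_{\mathbf v}c_{\mathbf v}(\mathbf t)\hat\psi_{\mathbf v}(\mathbf t)$ onto the disc $\{z\in\mathbb C:|z|\le L\}$.

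**Inversion.** Let $U_1,\dots,U_n$ be independent with density $\frac3{8\pi}\{\sin(x/4)/(x/4)\}^4$. This density has variance $12$, and its Fourier transform vanishes outside $[-1,1]$. For $\Omega>0$, let $\kappa_1$ be the density of $(n/\Omega)(U_1,\dots,U_n)$. For an integer $s\ge1$, define $\kappa$ by $\mathcal F\kappa=1-(1-\mathcal F\kappa_1)^s$. The predictor is
$$\hat\tau_j=\operatorname{cl}\left(\frac{\operatorname{Re}\int e^{-\mathrm i\mathbf t^T\mathbf Y_j}\,\mathcal F\kappa(\mathbf t)\,\hat\Psi(\mathbf t)\,d\mathbf t}{\operatorname{Re}\int e^{-\mathrm i\mathbf t^T\mathbf Y_j}\,\mathcal F\kappa(\mathbf t)\,\hat\psi_{\mathbf w}(\mathbf t)\,d\mathbf t}\right),\tag{5}$$
where $\operatorname{cl}$ clips to $[-2a,2a]$. It is defined even if the respondents of area $j$ are all treated or all untreated.

We use two conditions, both required to hold almost surely:

- (a) $E\{\exp(K|\tau|/a)\mid V\}\le e^K$.
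- (b) Given $(V,\tau)$, the vector $\mathbf Y^0$ has a density $f$ whose distributional derivatives of order $s$ satisfy $\|\partial^\alpha f\|\le B^s$.

Condition (a) holds if $|\tau|\le a$, and it also allows normal effects. Condition (b) does not restrict the tails of the control outcomes, and it allows them to depend on each other and on $\tau$.

**Theorem 1.** *Suppose Assumptions 1–3 and conditions (a) and (b) hold, and take $\Omega=K/(10a)$ and $L=4a$. There is a function $\tilde\tau_j$ of $(S_j,\mathbf W_j,\mathbf Y_j)$, not depending on the working models, such that*
$$\Pr\Big(\lim_{m\to\infty}\hat\tau_j=\tilde\tau_j\Big)=1$$
*in each of the following cases:*

- *(i) the propensity model is correct;*
- *(ii) the prediction model is correct;*
- *(iii) $S=V$, even if both models are wrong.*

*In each case,*
$$\lim_{m\to\infty}E(\hat\tau_j-\tau_j)^2-E(\tau_j^B-\tau_j)^2=E(\tilde\tau_j-\tau_j^B)^2\le41a^2\Big\{\Big(\frac{35n^2aB}{2^n}\Big)^s+2^s\Big(\frac e4\Big)^{2^n}\Big\}.\tag{6}$$

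Section S1 contains the proof. In cases (i) and (ii) the summary may be coarse, or even constant, because the correct working model adjusts for the remaining confounders.

### 3.1 Data generating processes and use of the prediction model

Consider the process
$$\mathbf Y=\boldsymbol\mu+\tau\mathbf W+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)\text{ independent of }(V,\mathbf W,\tau,\boldsymbol\mu),\tag{7}$$
where the unobserved vector $\boldsymbol\mu$ is restricted only by Assumption 2. The nested error model of Battese, Harter and Fuller (1988), used by RSP, has $\mu_{ij}=\mathbf x_{ij}^T\boldsymbol\beta+u_j$. The vector $\boldsymbol\mu$ can also absorb nonlinearity, area-specific slopes, additional heteroscedastic noise, and the normal mixture outliers in the simulations of RSP.

The Hermite polynomials have second moments $\alpha!$, so
$$\|\partial^\alpha\varphi_\sigma\|\le\sqrt{\alpha!}\,\sigma^{-|\alpha|}.\tag{8}$$
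Thus (7) implies condition (b) for every $s$, with $B=\sqrt s/\sigma$.

**Proposition 3.** *Suppose Assumptions 1–3 and (7) hold, and $\tau\mid V\sim\mathcal N(\gamma_0,\sigma_\gamma^2)$ with $\sigma_\gamma>0$. For suitable $a$ and $s$ and all large $n$, the excess in (6) is at most $\exp(-c\,2^n/n^4)$. The constant $c>0$ depends only on $\gamma_0$, $\sigma_\gamma$ and $\sigma$.*

*Proof.* Take $a=2|\gamma_0|+2\sigma_\gamma\sqrt K$. The expectation in (a) is then at most $2e^{K/2}\le e^K$. Take $s=\lfloor\{\sigma K/(70n^2a)\}^2\rfloor$, which has order $K/n^4$. For large $n$, both terms in braces in (6) are at most $2^{-s}$. ∎

The excess can be removed entirely when a full prediction model is correct.

**Proposition 4.** *In the setting of Theorem 1, let $S=V$. Let a working law of $(\mathbf Y^0,\tau)$ given $V$ satisfy (a) and (b). There is a predictor whose limiting excess MSE is zero if this law is correct, and at most four times the bound in (6) otherwise.*

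*Proof.* Let $A_1,A_2,\dots$ be a countable algebra generating the Borel sets of the space of $(V,\mathbf W,\mathbf Y)$. Let $\Pr_0$ refer to the working law, and put
$$D_m=\sum_r2^{-r}\Big|\frac1m\sum_{k=1}^m\big[1\{(V_k,\mathbf W_k,\mathbf Y_k)\in A_r\}-\Pr\nolimits_0(A_r\mid V_k,\mathbf W_k)\big]\Big|.$$
Use the best predictor of the working law if $D_m\le m^{-1/4}$, and (5) otherwise.

If the true and working laws differ on the observed data, then almost surely $\liminf D_m>0$, and (5) is eventually used. If they agree, then $ED_m^8=O(m^{-4})$, and the working predictor is eventually used by the Borel–Cantelli lemma. In that case $\tilde\tau_j$ is the same under both laws. Applying (6) to each law and using the triangle inequality gives the factor four. The MSEs converge by dominated convergence. ∎

## 4 Minimax MSE of small area causal predictors

Take $S=V$. Fix $\zeta$, and for each $n$ fix any law of $(V,\mathbf W)$ satisfying Assumption 3. For a class $\mathcal G$ of laws with this marginal that satisfy Assumptions 1 and 2, define
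$$\mathcal R_n(\mathcal G)=\inf_{\check\tau}\ \sup_{G\in\mathcal G}\ \limsup_{m\to\infty}\big\{E_G(\check\tau_j-\tau_j)^2-E_G(\tau_j^B-\tau_j)^2\big\}.$$
The infimum is over all sequences of predictors based on the $m$ areas. They may use the true propensity scores.

### 4.1 Errors with a normal component

Let $\mathcal G(a,\sigma)$ be the class of laws that satisfy (7) with $|\tau|\le a$. Put
$$\Lambda(x)=\sum_{l\ge0}\binom{K+l-1}{l}\Omega^{K-1+l}|\theta_{K+l}(x)|,$$
which is finite by (3).

**Theorem 2.** *For fixed $a,\sigma>0$, as $n\to\infty$,*
$$\mathcal R_n\{\mathcal G(a,\sigma)\}=\Big\{(1+o(1))\,\frac{e\,n\,a^2}{16\,\sigma^2\,2^n}\Big\}^{2^n}.$$
*The predictor (5) attains this value with $s=1$, $\Omega=K^{2K}$ and $L=a+\sup_{|x|\le a}\Lambda(x)$, none of which depends on $\sigma$. Its upper bound also holds for any $S$ in cases (i) and (ii) of Theorem 1. The lower bound remains true if the control outcomes must be independent and identically distributed given area-level random effects.*

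Section S2 contains the proof. It also gives explicit bounds for small $n$. With five respondents per area and $a=\sigma$, the limiting minimax excess is below $10^{-13}\sigma^2$.

### 4.2 Errors of finite smoothness

Let $\mathcal G_s(a,B)$ be the class of laws that satisfy (b) with $|\tau|\le a$. For $s=1$ and suitable $B$, it contains (7) with the normal density replaced by any product of densities of bounded variation, such as uniform, Laplace or Cauchy densities.

**Theorem 3.** *For all $n,s\ge1$,*
$$\mathcal R_n\{\mathcal G_s(a,B)\}\ge\frac{2a^2}{25}\min\Big\{1,\Big(\frac{2aB}{\pi\,2^n}\Big)^s\Big\}.$$
*Together with Theorem 1, this gives $\mathcal R_n\{\mathcal G_s(a,B)\}=2^{-sn+O(\log n)}$ for fixed $a$, $B$ and $s$.*

Section S3 contains the proof. Letting $B\to\infty$ shows that some smoothness condition is necessary. Without one, the minimax excess is at least $2a^2/25$ for every $n$.

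## 5 Conclusion

With few respondents, double robustness cannot deliver consistency for an area effect. Under additive effects it can deliver almost the MSE of an analyst who knows the true law. With normal errors the unavoidable loss is doubly exponentially small in the number of respondents, and Theorem 2 gives its sharp form.

The results have limits. Additivity within an area is essential to the argument, and the working models are treated as fixed. The limit $m\to\infty$ is taken first, and the predictor needs many areas for each of the $2^n$ patterns. We make no claim about its accuracy at the number of areas found in a typical survey. The optimal joint dependence on $m$ and $n$, and the power of $n$ in Theorem 3, remain open.

# Supplementary Material

Write $E'$ for expectation over a generic area given $S=S_j$ and $\mathbf W=\mathbf w$. With $f$ the conditional density in (b), put
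$$u(\mathbf y)=E'f(\mathbf y-\tau\mathbf w),\qquad g(\mathbf y)=E'\{\tau f(\mathbf y-\tau\mathbf w)\}.$$
By Assumption 2, $u$ is the conditional density of $\mathbf Y$, and $\tau_j^B=g(\mathbf Y_j)/u(\mathbf Y_j)$.

## S1 Proof of Theorem 1

**Step 1: double robustness of (2).** Fix $\mathbf t$. Let $C_r$ be the cell of $\mathcal P_r$ containing $S_j$. The chance that $C_r$ has probability below $r^{-3}$ is at most $r^{-2}$. Hence, almost surely, $C_r$ has probability at least $r^{-3}$ for all large $r$.

Divide each of the four sums in (2) by $m$. For a fixed cell and fixed patterns, each is then an average of bounded i.i.d. variables. By Hoeffding's inequality and the Borel–Cantelli lemma, all these averages are eventually within $m^{-1/4}$ of their means, simultaneously over cells and patterns.

With $r=\lceil\log m\rceil$, the means of the denominators are eventually at least $\zeta^{2n}r^{-3}$. So $\hat\psi_{\mathbf v}(\mathbf t)$ differs by $o(1)$, almost surely, from
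$$\frac{E(p_{\mathbf w}\chi_{\mathbf v}\mid S\in C_r)}{E(p_{\mathbf w}\mid S\in C_r)}+\frac{E\{\rho_{\mathbf v}(\psi_{\mathbf v}-\chi_{\mathbf v})\mid S\in C_r\}}{E(\rho_{\mathbf v}\mid S\in C_r)}.\tag{9}$$
Here $\rho_{\mathbf v}=p_{\mathbf v}q_{\mathbf w}/q_{\mathbf v}$ and $\psi_{\mathbf v}=E\{e^{\mathrm i\mathbf t^T(\mathbf Y^0+\tau\mathbf v)}\mid V\}$, and we used Assumption 2.

In case (i), $\rho_{\mathbf v}=p_{\mathbf w}$. In case (ii), $\chi_{\mathbf v}=\psi_{\mathbf v}$. Either way, (9) equals $E(\psi_{\mathbf v}\mid S\in C_r,\mathbf W=\mathbf w)$. In case (iii), each conditional expectation in (9) tends to the value of its integrand at $V_j$. Martingale convergence thus gives, in all three cases,
$$\hat\psi_{\mathbf v}(\mathbf t)\longrightarrow E'e^{\mathrm i\mathbf t^T(\mathbf Y^0+\tau\mathbf v)}\quad\text{almost surely}.$$
By Fubini's theorem, almost surely this holds for almost every $\mathbf t$.

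**Step 2: the limit of the predictor.** This step holds for any $\Omega$, $s$ and $L$ such that $E'\{|\tau|+\Lambda(\tau)\}\le L$. By (4),
$$\sum_{\mathbf v}c_{\mathbf v}(\mathbf t)\hat\psi_{\mathbf v}(\mathbf t)\longrightarrow E'\Big[e^{\mathrm i\mathbf t^T\mathbf Y}\Big\{\tau-\sum_l\theta_{K+l}(\tau)P_l(\mathrm i\mathbf t)\Big\}\Big].$$
The support of $\mathcal F\kappa$ lies in $[-\Omega/n,\Omega/n]^n$, where $|\mathbf t^T(\mathbf v-\mathbf w)|\le\Omega$. On that set the limit has modulus at most $L$, so it is also the limit of $\hat\Psi(\mathbf t)$.

Apply dominated convergence and Fourier inversion. The numerator and denominator in (5), divided by $(2\pi)^n$, tend to $\tilde g(\mathbf Y_j)$ and $\tilde u(\mathbf Y_j)$, where
$$\tilde u=\kappa*u,\qquad\tilde g=\kappa*g-R,\qquad R(\mathbf y)=\sum_lE'\big[\theta_{K+l}(\tau)\{P_l(-\nabla)\kappa\}(\mathbf y-\mathbf Y)\big].\tag{10}$$
The function $\tilde u$ is real analytic and has integral one, so its zero set is Lebesgue null. Therefore
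$$\hat\tau_j\to\tilde\tau_j=\operatorname{cl}\{\tilde g(\mathbf Y_j)/\tilde u(\mathbf Y_j)\}\quad\text{almost surely}.$$
The predictors are bounded, so they also converge in $L^2$. Since $\tau_j-\tau_j^B$ is orthogonal to $\tilde\tau_j-\tau_j^B$, the equality in (6) follows.

**Step 3: the remainder.** Now let $\Omega=K/(10a)$. Use (3), the bound $\binom{K+l-1}{l}\le2^{K+l-1}$, and the bound $z^K/K!\le4^{-K}e^{4z}$ for $z\ge0$. They give
$$\Lambda(x)\le\frac{(2\Omega\bar x)^K}{2\Omega\,K!}e^{2\Omega\bar x}\le\frac{4^{-K}}{2\Omega}e^{K\bar x/a}.$$
Condition (a) also holds under $E'$, by Assumption 2. Since $e^{K\bar x/a}\le e^K+e^{K|x|/a}$,
$$E'\Lambda(\tau)\le\Omega^{-1}(e/4)^K\le5a(e/4)^K<3a.$$
Jensen's inequality gives $E'|\tau|\le a$. So Step 2 applies with $L=4a$.

Bernstein's inequality (Nikol'skii, 1975) states that $\|\partial_iF\|\le\omega\|F\|$ whenever $F\in L^1(\mathbb R^n)$ and $\mathcal FF$ vanishes outside $[-\omega,\omega]^n$. Each factor $(\mathbf v-\mathbf w)^T\nabla$ applied to $\kappa$ therefore multiplies the norm by at most $\Omega$. As $\|\kappa\|\le2^s$,
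$$\|R\|\le2^sE'\Lambda(\tau)\le5a\,2^s(e/4)^K.\tag{11}$$

**Step 4: smoothing and clipping.** For $F\in L^1$, the function $F-\kappa*F$ is the mean of an $s$-fold finite difference of $F$, with independent increments drawn from $\kappa_1$. Each increment has mean $\ell^1$ length at most $\sqrt{12}\,n^2/\Omega$. Hence, for any $\Omega$,
$$\|F-\kappa*F\|\le(3.5\,n^2/\Omega)^s\max_{|\alpha|=s}\|\partial^\alpha F\|.\tag{12}$$
With $\varepsilon=(35n^2aB/K)^s$, condition (b) gives $\|\tilde u-u\|\le\varepsilon$ and $\|\kappa*g-g\|\le a\varepsilon$.

For real $z$ and $x$ we have $|\operatorname{cl}(zx)-\operatorname{cl}(x)|\le4a|z-1|$. Indeed, the left side is at most $2a|z-1|$ if $z>0$, and it never exceeds $4a$. Take $z=\tilde u/u$ and $x=\tilde g/\tilde u$, and use that $\operatorname{cl}$ is a contraction. For any $g_0\in L^1$ this yields
$$u\,|\operatorname{cl}(\tilde g/\tilde u)-\operatorname{cl}(g_0/u)|\le|\tilde g-g_0|+4a|\tilde u-u|,$$
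and therefore
$$\int u\,\{\operatorname{cl}(\tilde g/\tilde u)-\operatorname{cl}(g_0/u)\}^2\le4a\big(\|\tilde g-g_0\|+4a\|\tilde u-u\|\big).\tag{13}$$
Taking $g_0=g$ and using (11),
$$E\{\tilde\tau_j-\operatorname{cl}(\tau_j^B)\}^2\le20a^2\{\varepsilon+2^s(e/4)^K\}.$$

Finally, Jensen's inequality, the bound $z_+^2\le e^z$ and condition (a) give
$$E\{\tau_j^B-\operatorname{cl}(\tau_j^B)\}^2\le E(|\tau|-2a)_+^2\le(a/K)^2e^{-K}\le\tfrac14a^2(e/4)^K.$$
Twice the sum of the last two bounds is at most the right side of (6). ∎

## S2 Proof of Theorem 2

### S2.1 Upper bound

Steps 1 and 2 of Section S1 apply with the stated $L$, for any $\Omega$. Put $\vartheta_l=\sup_{|x|\le a}|\theta_{K+l}(x)|$ and $H_l=\{P_l(-\nabla)\varphi_\sigma\}/\varphi_\sigma$.

Each $H_l$ is a combination of Hermite polynomials of total degree $K-1+l$, so the variables $H_l(\boldsymbol\epsilon)$ are orthogonal. If $P_l(\boldsymbol\xi)=\sum_\alpha b_\alpha\boldsymbol\xi^\alpha$, then
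$$\sigma^{2(K-1+l)}EH_l(\boldsymbol\epsilon)^2=\sum_\alpha b_\alpha^2\,\alpha!=E|P_l(\mathbf Z)|^2,$$
where $\mathbf Z$ has independent standard complex normal coordinates. Changing signs of coordinates shows that this value does not depend on $\mathbf w$. Define
$$\Gamma(\sigma)=\sum_l\vartheta_l^2\,\sigma^{-2(K-1+l)}E|P_l(\mathbf Z)|^2.$$

**Size of $\Gamma$.** Take $\mathbf w=\mathbf 0$. The matrix $\sum_{\mathbf v}\mathbf v\mathbf v^T=(K/4)(\mathbf I+\mathbf 1\mathbf 1^T)$ has largest eigenvalue $K(n+1)/4$. The inequality of arithmetic and geometric means then gives
$$|P_0(\mathbf Z)|^2\le(\lambda|\mathbf Z|^2)^{K-1},\qquad\lambda=\frac{K(n+1)}{4(K-1)}.$$
We also have $|P_l(\mathbf Z)|\le\binom{K+l-1}{l}(\sqrt n|\mathbf Z|)^l|P_0(\mathbf Z)|$ and
$$E|\mathbf Z|^{2(K-1+l)}=\frac{(K+n-2)!}{(n-1)!}\,l!\binom{K+n-2+l}{l}.$$
For $0<\eta<1$, the negative binomial series gives $\binom{M-1+l}{l}\le\eta^{-l}(1-\eta)^{-M}$. It follows that
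$$\Gamma(\sigma)\le A_\eta\sum_l\Big\{\vartheta_l\binom{K+l-1}{l}\Big\}^2l!\Big(\frac n{\eta\sigma^2}\Big)^l,\qquad A_\eta=\frac{(\lambda/\sigma^2)^{K-1}(K+n-2)!}{(n-1)!\,(1-\eta)^{K+n-1}}.\tag{14}$$

The Chebyshev polynomial gives $\vartheta_l\le2(a/2)^Ka^l/(K!\,l!)$. A second use of the binomial bound yields
$$\Gamma(\sigma)\le A_\eta\,\frac{4(a/2)^{2K}}{K!^2(1-\eta)^{2K}}\exp\Big(\frac{na^2}{\eta^3\sigma^2}\Big).$$
Take $\eta=1/n$. Every polynomial in $n$ is $o(K)$, and $(K+n-2)!=K!\,e^{o(K)}$. By Stirling's formula,
$$\Gamma(\sigma)\le\frac{e^{o(K)}}{K!}\Big(\frac{na^2}{16\sigma^2}\Big)^K=\Big\{(1+o(1))\frac{e\,na^2}{16\sigma^2K}\Big\}^K.\tag{15}$$

**Excess of the predictor.** Define
$$R_\sigma(\mathbf y)=\sum_lE'\big[\theta_{K+l}(\tau)\{P_l(-\nabla)\varphi_\sigma\}(\mathbf y-\boldsymbol\mu-\tau\mathbf w)\big].$$
For fixed $n$, the bounds above show that the $l$th term has norm $O(C^l/\sqrt{l!})$ for some $C$. So the series converges in $L^1$. Integrating out $\boldsymbol\epsilon$ in (10) gives $R=\kappa*R_\sigma$. Thus $\tilde g=\kappa*g_0$, where $g_0=g-R_\sigma$.

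Moreover,
$$R_\sigma(\mathbf Y)/u(\mathbf Y)=E'\Big\{\sum_l\theta_{K+l}(\tau)H_l(\boldsymbol\epsilon)\,\Big|\,\mathbf Y\Big\}.$$
Since $|g/u|\le a$, Jensen's inequality and orthogonality give
$$\int u\,\{\operatorname{cl}(g_0/u)-g/u\}^2\le\int R_\sigma^2/u\le\Gamma(\sigma).$$

Both $u$ and $g_0$ are convolutions of $\varphi_{\sigma/\sqrt2}$ with integrable functions. The norms of those functions are at most $1$ and $a+\Gamma(\sigma/\sqrt2)^{1/2}$, respectively. Apply (8), (12) with $s=1$, and (13), followed by the triangle inequality:
$$\{E(\tilde\tau_j-\tau_j^B)^2\}^{1/2}\le\Gamma(\sigma)^{1/2}+\Big[\frac{20an^2}{\sigma\Omega}\big\{5a+\Gamma(\sigma/\sqrt2)^{1/2}\big\}\Big]^{1/2}.\tag{16}$$
For $\Omega=K^{2K}$ the quantity in square brackets is $O(n^2K^{-2K})$. This is negligible beside the right side of (15), which proves the upper bound.

**The numerical example.** Letting $\Omega\to\infty$ in (16) gives $\mathcal R_n\le\Gamma(\sigma)$ for every $n$. The argument is equally valid with $T(x)=x^K$, for which $\vartheta_l\binom{K+l-1}{l}\le a^{K+l}/(K!\,l!)$. Then (14) gives
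$$\mathcal R_n\{\mathcal G(a,\sigma)\}\le A_\eta\,a^{2K}K!^{-2}\exp\{na^2/(\eta\sigma^2)\}.$$
For $n=5$, $a=\sigma$ and $\eta=1/3$, the right side is less than $e^{-30}\sigma^2<10^{-13}\sigma^2$.

### S2.2 Lower bound

**Reduction to two laws.** Call a finite signed measure on $\mathbb R^n\times[-a,a]$ *invisible* if its image under $(\mathbf y,x)\mapsto\mathbf y+x\mathbf v$ is zero for every pattern $\mathbf v$. Such a measure has total mass zero.

Let $(\mathbf Y^0,\tau)$ be independent of $(V,\mathbf W)$, with one of two laws whose difference is invisible. The observed data then have the same distribution under both. Let $\tau_\pm^B$ be the two best predictors. Since areas are independent, the two excess MSEs of any predictor $\check\tau$ are $E(\check\tau-\tau_\pm^B)^2$. If both laws belong to $\mathcal G$, it follows that
$$\mathcal R_n(\mathcal G)\ge\frac14E(\tau_+^B-\tau_-^B)^2=\frac14\sum_{\mathbf w}\Pr(\mathbf W=\mathbf w)\int\frac{(g_+-g_-)^2}{u}.\tag{17}$$

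**An invisible measure.** Let $\beta_0$ be the signed measure representing the divided difference at the points $a\cos(i\pi/K)$, $0\le i\le K$. It annihilates polynomials of degree below $K$, and it assigns the value one to monic polynomials of degree $K$. Its weights alternate in sign, as do the values of $T$ at these points. Hence $\|\beta_0\|=\frac12(2/a)^K$.

For $1\le l\le K$ put
$$\beta_l(x)=\int_{z\le x}\frac{(x-z)^{l-1}}{(l-1)!}\,\beta_0(dz).$$
These functions vanish outside $[-a,a]$. They satisfy $\beta_l'=\beta_{l-1}$, $\|\beta_l\|\le\|\beta_0\|(2a)^l/l!$ and $|\int\beta_K|=1/K!$. Define
$$\nu=\prod_{\mathbf v}(\partial_x-\mathbf v^T\nabla_{\mathbf y})\,\{\varphi_{1/n}(\mathbf y)\beta_K(x)\}.$$
Its Fourier transform is
$$\mathcal F\nu(\mathbf t,\omega)=(-\mathrm i)^K\,e^{-|\mathbf t|^2/(2n^2)}\,\mathcal F\beta_K(\omega)\prod_{\mathbf v}(\omega-\mathbf v^T\mathbf t).\tag{18}$$
This vanishes whenever $\omega=\mathbf v^T\mathbf t$, so $\nu$ is invisible.

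To bound its norm, expand the product of operators, use (8), and use $z^l/\sqrt{l!}\le e^{z^2/2}$ with $z=2an^3$:
$$\|\nu\|\le\|\beta_0\|\sum_{l=0}^K\binom Kl\frac{(2an^2)^l}{\sqrt{l!}}\le\|\beta_0\|\,(1+1/n)^Ke^{2a^2n^6}=(2/a)^Ke^{o(K)}.$$

**Two conditionally i.i.d. laws.** The measure $\nu$ is symmetric in the coordinates of $\mathbf y$. By inclusion and exclusion, the average of the point masses at the permutations of $\mathbf y$ equals
$$\frac1{n!}\sum_{\emptyset\ne A\subseteq\{1,\dots,n\}}(-1)^{n-|A|}|A|^nF_{A,\mathbf y}^{\otimes n},$$
where $F_{A,\mathbf y}$ is the empirical law of $(y_i)_{i\in A}$. The absolute values of the coefficients sum to at most $(2e)^n$.

Integrate this identity against $\nu$ and separate the signs. This gives $\nu=M(G_+-G_-)$ with $0<M\le(2e)^n\|\nu\|$, where $G_\pm$ are probability mixtures of laws of the form $F^{\otimes n}\otimes\delta_x$, $|x|\le a$.

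Draw $(\boldsymbol\mu,\tau)$ from $G_\pm$, independently of $(V,\mathbf W)$, and add normal errors as in (7). Both laws lie in $\mathcal G(a,\sigma)$ and have conditionally i.i.d. control outcomes. Their difference is still invisible.

**Separation of the best predictors.** Consider $\mathbf w=\mathbf 0$ and put $\bar\sigma^2=\sigma^2+n^{-2}$. Differentiating (18) at $\omega=0$ gives
$$\|g_+-g_-\|\ge|\mathcal F(g_+-g_-)(\mathbf t)|=\frac{e^{-\bar\sigma^2|\mathbf t|^2/2}}{M\,K!}\prod_{\mathbf v\ne\mathbf 0}|\mathbf v^T\mathbf t|.$$
Choose $\mathbf t=\{K/(n\bar\sigma^2)\}^{1/2}\mathbf 1$. By Chebyshev's inequality, all but a fraction $O(n^{-1/2})$ of the patterns have $\mathbf v^T\mathbf 1\ge n/2-n^{3/4}$. Every nonzero pattern has $\mathbf v^T\mathbf 1\ge1$. Hence $\prod_{\mathbf v\ne\mathbf 0}\mathbf v^T\mathbf 1\ge(n/2)^Ke^{-o(K)}$, and
$$\|g_+-g_-\|\ge e^{-o(K)}\Big(\frac a2\cdot\frac eK\cdot\frac{\sqrt{nK}}{2\sigma}\cdot e^{-1/2}\Big)^K=e^{-o(K)}\Big(\frac{e\,na^2}{16\sigma^2K}\Big)^{K/2}.$$
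By the Cauchy–Schwarz inequality, the right side of (17) is at least $\zeta^n\|g_+-g_-\|^2/4$. Since $\zeta^n=e^{-o(K)}$, this matches (15). ∎

## S3 Proof of Theorem 3

Let $\ell$ be the product of $n$ logistic densities of scale $b$. In this section $n$ is fixed, and $o(1)$ refers to $b\to\infty$, uniformly in $\mathbf y$. For fixed $\mathbf z$ we have $\ell(\mathbf y-\mathbf z)=\{1+o(1)\}\ell(\mathbf y)$. For $\alpha\ne0$ we have $\partial^\alpha\ell=o(1)\ell$.

**An invisible measure.** Put $\Delta=2a/K$ and $\mathbf t_*=(\pi/a)(1,2,4,\dots,2^{n-1})^T$. Let $\gamma(\mathbf y)=\ell(\mathbf y)\cos(\mathbf t_*^T\mathbf y)$. Let $\nu$ be the convolution of $\gamma\otimes\delta_{-a}$ with all $K$ measures
$$\delta_{(\mathbf 0,\Delta)}-\delta_{(\Delta\mathbf v,0)},\qquad\mathbf v\in\{0,1\}^n.$$
The factor indexed by $\mathbf v$ has zero image under $(\mathbf y,x)\mapsto\mathbf y+x\mathbf v$, so $\nu$ is invisible. Write $\nu=\sum_{i=0}^K\gamma_i\otimes\delta_{x_i}$, where $x_i=-a+i\Delta$.

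The numbers $e^{-\mathrm i\Delta\mathbf t_*^T\mathbf v}$ are exactly the $K$th roots of unity. Thus
$$\prod_{\mathbf v}\big(z-e^{-\mathrm i\Delta\mathbf t_*^T\mathbf v}\big)=z^K-1.$$
Let $k_i$ be the coefficient of $z^i$ in this polynomial. Expanding the convolution gives, for $|\alpha|\le s$,
$$\partial^\alpha\gamma_i(\mathbf y)=\ell(\mathbf y)\{k_i\,\partial^\alpha\cos(\mathbf t_*^T\mathbf y)+o(1)\}.\tag{19}$$

**Two laws in the class.** Put $\varepsilon=\min[1,\{2aB/(\pi K)\}^s]$. Let $r_0=r_K=1/4$, and let $r_i=1/\{2(K-1)\}$ otherwise. Let $\ell^\dagger$ be any translate of $\ell$. Define laws of $(\mathbf Y^0,\tau)$ by
$$G_\pm=\sum_{i=0}^K\Big[r_i\{(1-\varepsilon)\ell^\dagger+\varepsilon\ell\}\pm\frac\varepsilon5\gamma_i\Big]\otimes\delta_{x_i}.$$
By (19), these are probability measures for large $b$, and $\int\gamma_i=o(1)$.

The largest coordinate of $\mathbf t_*$ is $\pi K/(2a)$. So each derivative of order $s$ of each conditional density has norm at most
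$$\tfrac45\,\varepsilon\{\pi K/(2a)\}^s+o(1)\le\tfrac45B^s+o(1).$$
Both laws therefore lie in $\mathcal G_s(a,B)$ for large $b$, whatever the translate.

**Separation of the best predictors.** For every $\mathbf w$, the number $a\,\mathbf t_*^T\mathbf w$ is a multiple of $\pi$. By (19) and invisibility,
$$|g_+-g_-|=\frac{4a\varepsilon}5\,\ell\,\{|\cos(\mathbf t_*^T\mathbf y)|+o(1)\},\qquad u=\{1+o(1)\}\{(1-\varepsilon)\ell^\dagger+\varepsilon\ell\}.$$
Move $\ell^\dagger$ to infinity and apply Fatou's lemma. Then let $b\to\infty$, so that $\int\ell\cos^2(\mathbf t_*^T\mathbf y)\to1/2$. Each integral in (17) has lower limit at least $8a^2\varepsilon/25$. Hence $\mathcal R_n\{\mathcal G_s(a,B)\}\ge2a^2\varepsilon/25$. ∎
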